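# On the Amount of Nonconstructivity in Learning from Text: A Classification of All Delayable Invariant Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The amount of nonconstructivity of a learning problem is the number of advice bits needed to learn the first $n$ languages of a given family. Jain, Stephan and Zeugmann estimated it for three criteria of learning from positive data. We determine its worst-case value for every constraint on the learner that is *delayable* (hypotheses may be postponed or skipped) and *invariant* (only the Venn diagram of the hypotheses, and the regions met by the data, matter). The targets are non-empty, and the family itself serves as hypothesis space.

These constraints fall into exactly five ranks, given by an explicit combinatorial condition. Let $B$ be the busy beaver function relative to the halting problem, and let $\beta$ be its inverse. For indexed families the worst-case amount is $\beta(n)$, $\log n$ or $2\log n$, up to an additive constant, or it is infinite. For recursively enumerable families it is $\log n\pm O(1)$, $B(\log n\pm O(1))$, $B(2\log n\pm O(1))$ or infinite. In the same setting, the rank also determines whether a constraint reduces the power of learners without advice.

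*Key words:* Inductive inference, nonconstructivity, advice, delayable constraints, classification.

## 1. Introduction

Gold [7] proved that some very simple classes of languages cannot be identified from positive data. Many later results of inductive inference have a similar form: a constraint is imposed on the learner, and some class is shown to become unlearnable. Such a result shows that there is an obstacle, but it does not say how large the obstacle is.

Advice in the sense of Karp and Lipton [11] provides a measure. Freivalds [5] called the length of the necessary advice the *amount of nonconstructivity* of a problem. Freivalds and Zeugmann [6] applied this measure to the learning of functions, and Jain, Stephan and Zeugmann [9] applied it to languages. In their model a family $L_0,L_1,\ldots$ is given. For each $n$ the learner receives one binary *help-word*, with which it has to identify each of $L_0,\ldots,L_n$ from text.

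For indexed families, three criteria led to three different answers in [9]. Learning in the limit needs less advice than any unbounded non-decreasing recursive function. Conservative learning needs about $\log n$ bits, and strong-monotonic learning needs about $2\log n$ bits. For recursively enumerable (r.e.) families, learning in the limit needs about $\log n$ bits, while the other two criteria admit no limiting recursive bound.

The literature contains many more criteria, so one wants to know the whole scale on which these values lie. Is there a constraint that costs $\log\log n$, $\frac32\log n$ or $3\log n$ bits? Which feature of a constraint determines its cost?

We answer these questions for all constraints having two closure properties. The first is delayability, introduced by Kötzing and Palenta [13]. The second, invariance, says that the constraint depends only on which regions of the Venn diagram of the hypotheses are non-empty and on which of them the data have met. The conservative, monotonic, dual monotonic, cautious, decisive and non-U-shaped constraints all qualify. Consistency and memory limitations do not. We do not assume that a constraint is computable or definable. As in [9], the targets are non-empty or come from a fixed family, and hypotheses are indices of that family; here we require both throughout.

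We assign to each delayable invariant constraint a rank between $0$ and $4$, and we show that the rank determines its worst-case amount of nonconstructivity (cf. Theorem 3.1). In particular, *the three kinds of behaviour found in [9] for indexed families are the only ones*, unless the constraint already fails on a finite family. We also obtain the growth rates at both ends of the scale, where [9] could only compare them with recursive or limiting recursive functions. One indexed family and one r.e. family are worst cases for all these constraints at once. The ranks of the classical constraints are easy to read off (cf. Corollary 3.15), and the rank tells which constraints are restrictive (cf. Corollary 3.16). Without invariance the classification fails (cf. Proposition 3.18).

Our upper bounds come from a single simple learner, combined with the counting idea of [6, 9]. The main work lies in the lower bounds. There we know nothing about a constraint except for one run that it forbids, so we must reproduce the Venn diagram of this run exactly. To reach $2\log n$, we must do this quadratically often with linearly many languages, although each new copy disturbs the earlier ones. We place the copies on the lines of a grid, use the lines in order of slope, and record the violations on separate languages before they are destroyed (cf. Theorem 3.11). For r.e. families all lines work simultaneously, and a count of halting programs selects one that remains undisturbed (cf. Theorem 3.14).

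The closest earlier work is [9]. From it we also take the diagonalization in blocks and, for r.e. families, the device of enumerating the data shown to a learner into the competing languages. Individual constraints were studied for prescribed hypothesis spaces by Jain, Stephan and Ye [8], and for uniform learning by Zilles [19]. Normal forms for delayable constraints are given in [13].

## 2. Preliminaries

For recursion theory we refer to Rogers [17]. Strings are identified with natural numbers. We write $[i,r]=\{i,\ldots,r\}$, use $\subset$ for proper inclusion, and denote the halting problem by $K$. For $n\ge1$ we set $\log n=\lfloor\log_2 n\rfloor+1$.

A family $\mathcal H=(L_i)_{i\in\mathbb N}$ is *indexed* if the relation $x\in L_i$ is recursive, and *r.e.* if this relation is recursively enumerable. A *text* for $L$ is an infinite sequence $t$ of strings and pause symbols $\#$ whose strings are exactly the members of $L$. We write $t[m]=(t(0),\ldots,t(m))$. For a finite sequence $\sigma$, $\mathrm{content}(\sigma)$ is its set of strings, and $\sigma\sqsubseteq\tau$ means that $\tau$ extends $\sigma$.

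**Definition 2.1 (cf. Gold [7]).** An *inductive inference machine* (IIM) $M$ is a partial recursive map from non-empty finite sequences to $\mathbb N\cup\{?\}$. It *learns* $L\ne\emptyset$ with respect to $\mathcal H$ if, on every text for $L$, all its outputs are defined, "?" occurs only before the first number, and the outputs converge to some $i$ with $L_i=L$.

The symbol "?" replaces the initial hypothesis $\emptyset$ used in [9] for strong-monotonic learning.

**Definition 2.2.** A *run* is a sequence $\rho=(D_j,H_j)_{j=1}^r$ of pairs of sets, with $r\ge1$, such that $H_r\neq\emptyset$ and $D_1\subseteq\cdots\subseteq D_r$ are finite subsets of $H_r$.

The *type* of a string $x$ on $(H_1,\ldots,H_r)$ is $\{j\mid x\in H_j\}$. Let $T(\rho)$ be the set of non-empty types of all strings, and let $T_j(\rho)$ be the set of types of the strings in $D_j$. The *pattern* of $\rho$ is $(r,T(\rho),T_1(\rho),\ldots,T_r(\rho))$.

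Suppose that $M$ learns $L$ and that $t$ is a text for $L$. Let $m_1<\cdots<m_r$ be the times at which $M$ outputs its first number or changes its number. The *run of $M$ on $t$* has $D_j=\mathrm{content}(t[m_j])$ and $H_j=L_{M(t[m_j])}$.

**Definition 2.3.** A *constraint* is a set $P$ of runs. An IIM *$P$-learns* $L$ if it learns $L$ and all its runs on texts for $L$ belong to $P$. We call $P$ *delayable* if it is closed under

(D1) deleting pairs, provided that the last remaining language equals $H_r$, and

(D2) enlarging the sets $D_j$, provided that the result is a run.

We call $P$ *invariant* if membership in $P$ depends only on the pattern.

Conditions (D1) and (D2) adapt the delayable constraints of [13] to finite runs. Since a run records only languages and mind changes, our constraints are also pseudo-semantic in the sense of Kötzing [12].

Fix an effective list $M_0,M_1,\ldots$ of all IIMs that take a help-word as second input. For $w=1^e0v$ set $U_w(\sigma)=M_e(\sigma,v)$. For all other $w$, let $U_w$ be nowhere defined.

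**Definition 2.4 (cf. Jain, Stephan and Zeugmann [9]).** The *amount of nonconstructivity* $d_P(\mathcal H,n)$ is the least length of a word $w$ such that $U_w$ $P$-learns every non-empty language among $L_0,\ldots,L_n$ with respect to $\mathcal H$. If there is no such word, it is $\infty$.

Up to an additive constant, every machine with help-words yields an upper bound on $d_P$, and lower bounds on $d_P$ apply to every such machine.

The classification rests on the following four kinds of runs.

**Definition 2.5.** A run $(D_j,H_j)_{j=1}^r$ is

(0) *anchored* if $D_1$ contains a string of type $[1,r]$;

(1) *windowed* if there are finite sets $X_1\subseteq\cdots\subseteq X_r$, called windows, such that the sets $E_j=H_j\cap X_j$ satisfy

- (W1) $\emptyset\ne E_1\subseteq\cdots\subseteq E_r$, and $E_j\subseteq D_j$ for all $j$;
- (W2) if $i<j$ and $H_i\cap X_j=E_j$, then $H_i=H_j$;

(2) *stepped* if each $D_j$ contains a string of type $[j,r]$;

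(3) *nested* if it is stepped and $H_1\subseteq\cdots\subseteq H_r$.

Let $R_0,R_1,R_2,R_3$ be these four sets of runs. The *rank* of $P$ is the least $e$ with $R_e\subseteq P$. If there is none, the rank is $4$.

We have $R_0\supseteq R_1\supseteq R_2\supseteq R_3$. Indeed, each string in $E_1$ has type $[1,r]$, and the $r$ strings witnessing that a run is stepped can serve as every window.

Finally, let $V$ be an optimal machine for plain Kolmogorov complexity relative to $K$ (see [15]). With $\max\emptyset=0$, put
$$B(k)=\max\{V(\pi)\mid |\pi|\le k,\ V(\pi)\text{ is defined}\},\qquad \beta(n)=\min\{k\mid B(k)\ge n\}.$$
By optimality, for every partial $K$-recursive $f$ from words to numbers there is a constant $c$ such that
$$f(w)\le B(|w|+c)\quad\text{whenever } f(w)\text{ is defined.}\tag{1}$$
We also need the following standard fact.

**Lemma 2.6.** *For every partial $K$-recursive $f$ there is a recursive $g(x,s)$, non-decreasing in $s$, such that $\lim_s g(x,s)$ is finite and at least $f(x)$ if $f(x)$ is defined, and infinite otherwise.*

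*Proof.* Let $f=\Phi^K$, and let $(K_s)$ be a recursive enumeration of $K$. Say that $y\le s$ survives stage $s$ if $\Phi^{K_y}(x)$ halts within $y$ steps with output at most $y$ and queries no member of $K_s\setminus K_y$. Let $g(x,s)$ be the least such $y$, or $s+1$ if there is none. A number that fails to survive never survives later. Some $y$ survives all stages $s\ge y$ if and only if $f(x)$ is defined, and then $y\ge f(x)$. □

## 3. Results

Our main result is the following classification.

**Theorem 3.1.** *There are an indexed family $\mathcal H_{\rm ind}$ and an r.e. family $\mathcal H_{\rm re}$ such that the following holds for every delayable invariant constraint $P$ and all sufficiently large $n$.*

| Rank of $P$ | $d_P(\mathcal H_{\rm ind},n)$ | $d_P(\mathcal H_{\rm re},n)$ |
|:-:|:-:|:-:|
| 0 | $\beta(n)\pm O(1)$ | $\log n\pm O(1)$ |
| 1 | $\beta(n)\pm O(1)$ | $B(\log n\pm O(1))$ |
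| 2 | $\log n\pm O(1)$ | $B(\log n\pm O(1))$ |
| 3 | $2\log n\pm O(1)$ | $B(2\log n\pm O(1))$ |
| 4 | $\infty$ | $\infty$ |

*The upper bounds hold for every indexed family and every r.e. family, respectively.*

Here $B(x\pm O(1))$ denotes a value between $B(x-c)$ and $B(x+c)$. The constants may depend on the constraint and the family, but not on $n$. Except in Proposition 3.18, $P$ is always delayable and invariant.

### 3.1. Windows and Forbidden Runs

We begin with the learner behind all upper bounds. Fix a family, a number $u$ and a finite set $X$. The *trace* of a set is its intersection with $X$. Given data $D$, the *candidate* is the least $i\le u$ with $L_i\cap X=D\cap X\ne\emptyset$, if there is one. The *window learner* outputs the candidate whenever it exists. Otherwise it repeats its previous output, which initially is "?".

We call $X$ *separating* if different sets among $\emptyset,L_0,\ldots,L_u$ have different traces. We call it *faithful* if every non-inclusion among these sets also holds for their traces. A faithful set is separating.

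**Lemma 3.2.** *If $X$ is separating, the window learner learns every non-empty $L_i$ with $i\le u$, and its runs are stepped. If $X$ is faithful, they are nested.*

*Proof.* Eventually the data and the target have the same trace. From then on the candidate is the least index of the target.

In a run we have $H_j\cap X=D_j\cap X\ne\emptyset$. Successive candidates differ, so these traces increase strictly. With $D_0=\emptyset$, any string in $(D_j\setminus D_{j-1})\cap X$ has type $[j,r]$. If $X$ is faithful, inclusion of the traces implies inclusion of the languages. □

The next lemma is the counting argument of [6, 9].

**Lemma 3.3.** *Let $k=\log n$ and $u=2^k-1\ge n$. A separating set, together with $u$ and all traces, can be computed from a suitable word of length $k+2$. For a faithful set, length $2k+2$ suffices. The computation is partial recursive for an indexed family and partial $K$-recursive for an r.e. family.*

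*Proof.* The length of the word determines $k$. In the first case the word encodes the number of different sets in the list $\emptyset,L_0,\ldots,L_u$. In the second it encodes the number of ordered pairs of positions in this list at which inclusion fails. Search for an $N$ such that the traces on $[0,N]$ give the same number. □

For the lower bounds, call a run *reduced* if $H_j\ne H_{j+1}$ for all $j<r$.

**Lemma 3.4.** *If $R_e\not\subseteq P$, then $R_e\setminus P$ contains a reduced run consisting of finite sets.*

*Proof.* Take $\rho\in R_e\setminus P$. Identifying strings of equal type preserves the pattern and membership in $R_e$, so we may assume that all sets are finite. Stepped runs are reduced. So let $e\le1$, and suppose that $H_j=H_{j+1}$.

Choose a new string $z$. Add it to every $H_i$, and to $D_i$ for $i>j$. The pattern is unchanged, because $[1,r]\in T_1(\rho)$. Now insert after position $j$ the pair formed by $D_j$ and the old $H_j$. By (D1) the new run is not in $P$. It is anchored and has fewer equal neighbours.

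If $e=1$, give the inserted pair the window $X_j\cup\{z\}$ and add $z$ to all later windows. Then (W1) still holds. So does (W2), since $z$ distinguishes the inserted language from all others. Repeat until the run is reduced. □

The type of a string *on a tuple* $(p_1,\ldots,p_r)$ of indices is its type on $(L_{p_1},\ldots,L_{p_r})$.

**Lemma 3.5.** *Let $\rho\notin P$ be a reduced run of length $r$. Let $\sigma_1\sqsubseteq\cdots\sqsubseteq\sigma_r$ and $M(\sigma_j)=p_j\in\mathbb N$. Suppose that on $(p_1,\ldots,p_r)$*

(a) *the non-empty types that occur are exactly those in $T(\rho)$, and*

(b) *for each $j$, every string in $\sigma_j$ has a type in $T_j(\rho)$.*

*Then $L_{p_r}\ne\emptyset$, and $M$ does not $P$-learn $L_{p_r}$.*

*Proof.* By (a) we have $L_{p_r}\neq\emptyset$ and $p_j\ne p_{j+1}$. By (b), $\sigma_r$ extends to a text for $L_{p_r}$. Suppose that $M$ $P$-learns this language, and consider its run on that text.

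Keep only the $r$ pairs belonging to the hypotheses in force at the ends of $\sigma_1,\ldots,\sigma_r$. By (D1) this gives a run $(D'_j,L_{p_j})_{j=1}^r\in P$ with $D'_j\subseteq\mathrm{content}(\sigma_j)$. Fix one string $x_S$ of each type $S\in T(\rho)$, and add $\{x_S\mid S\in T_j(\rho)\}$ to $D'_j$. By (D2) the result is in $P$. But it has the pattern of $\rho$, which contradicts invariance. □

A word $w$ *climbs* $(p_1,\ldots,p_r)$ if there are $\sigma_1\sqsubseteq\cdots\sqsubseteq\sigma_r$ with $U_w(\sigma_j)=p_j$ and $\mathrm{content}(\sigma_j)\subseteq L_{p_j}$ for all $j$. We shall use the following observation.

(∗) Suppose that $\emptyset\ne L_{p_1}\subseteq\cdots\subseteq L_{p_r}$, that each of these languages has just one index, and that $U_w$ learns them all. Then $w$ climbs $(p_1,\ldots,p_r)$.

Indeed, extend $\sigma_{j-1}$ to a text for $L_{p_j}$ and wait for the output $p_j$. Here and below, $\sigma_0$ is empty.

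**Proposition 3.6.** *Let $\mathcal H$ be given by $L_i=[1,i]$. If $P$ has rank $4$, then $d_P(\mathcal H,n)=\infty$ for all sufficiently large $n$.*

*Proof.* Let $\rho\notin P$ be nested and of length $r$. If $U_w$ learns $L_1,\ldots,L_r$, then $w$ climbs $(1,\ldots,r)$ by (∗). The non-empty types on this tuple are $[1,r],\ldots,[r,r]$, as in $\rho$. The strings of $L_j$ have the types $[i,r]$ with $i\le j$, which lie in $T_j(\rho)$. So Lemma 3.5 applies. □

The families used in our diagonalizations consist of *blocks* of finitely many consecutive indices. Block number $b$ uses only strings of the form $\langle b,x\rangle$. Hence a non-empty language of a block has no index outside that block. All blocks, and all searches within them, are dovetailed.

When we construct an indexed family, a string introduced at stage $s$ is chosen larger than $s$, and all its memberships are fixed at once. This makes the family uniformly recursive.

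### 3.2. Nonconstructive Learning of Indexed Families

**Theorem 3.7.** *Let $\mathcal H$ be indexed. Then $d_P(\mathcal H,n)$ is at most $\beta(n)+O(1)$ if $P$ has rank at most $1$, at most $\log n+O(1)$ if it has rank at most $2$, and at most $2\log n+O(1)$ if it has rank at most $3$.*

*Proof.* The last two bounds follow from Lemmas 3.2 and 3.3.

For the first bound, the help-word is some $\pi$ with $|\pi|\le\beta(n)$ and $V(\pi)\ge n$. By Lemma 2.6 the learner can compute numbers $u_0\le u_1\le\cdots$ with a finite limit $u\ge n$. Let $N_m$ be least such that any two of $\emptyset,L_0,\ldots,L_{u_m}$ which differ on $[0,m]$ already differ on $[0,N_m]$. At time $m$, apply the rule of the window learner with $u_m$ and $[0,N_m]$.

The numbers $N_m$ are non-decreasing and bounded, and the final window is separating for $u$. Thus the learner converges correctly.

In a run, let $X_j$ be the window in use when the $j$th index $h_j$ is adopted. Then $H_j\cap X_j=D_j\cap X_j\ne\emptyset$, which gives (W1). Suppose that $i<j$ and that $H_i$ and $H_j$ agree on $X_j$, hence also on $X_i$. Each adopted index is the least one with its trace. So $h_j\le h_i$ and $h_i\le h_j$, which gives (W2). Thus the run lies in $R_1\subseteq P$. □

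The first bound is attained whenever Angluin's [1] tell-tale condition fails in its non-effective form. This covers every indexing of the regular, the context-free or the context-sensitive languages.

**Theorem 3.8.** *Let $\mathcal H$ be indexed. Suppose it contains a language $L\neq\emptyset$ such that for every finite $F\subseteq L$ there is an $i$ with $F\subseteq L_i\subset L$. Then $d_P(\mathcal H,n)\ge\beta(n)-O(1)$ for every $P$.*

*Proof.* Given $w$, use $K$ to search for a sequence $\sigma$ with the following properties:

- $\emptyset\ne\mathrm{content}(\sigma)\subseteq L$, and $U_w(\sigma)$ is defined;
- no extension of $\sigma$ over $L\cup\{\#\}$ yields a different defined output.

Then use $K$ to find an $i$ with $\mathrm{content}(\sigma)\subseteq L_i\subset L$, and put $f(w)=i$.

If $U_w$ learns $L$, such a $\sigma$ exists by the locking sequence lemma of Blum and Blum [3], and $U_w(\sigma)$ is an index of $L$. So $U_w$ fails on the texts for $L_i$ that begin with $\sigma$. Hence, if $w$ is a correct help-word for $n$ and $L$ is among $L_0,\ldots,L_n$, then $n<f(w)\le B(|w|+c)$ by (1). □

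Next we show that nothing lies between $\beta(n)$ and $\log n$.

**Theorem 3.9.** *If $P$ has rank at least $2$, then there is an indexed family $\mathcal H$ with $d_P(\mathcal H,n)\ge\log n-O(1)$.*

*Proof.* By Lemma 3.4, fix a finite reduced windowed run $\rho=(D_j,H_j)_{j=1}^r\notin P$, with sets $X_j$ and $E_j$ as in Definition 2.5.

For each word $w$, in length-lexicographical order, we build a block of $r^2$ indices. Each index has a *role* in $[1,r]$. Initially there are $r$ indices of each role, and all their languages are empty. To *release* a string $x$ means to introduce a new string $\hat x$ and to put it into those languages of the block whose current role $i$ satisfies $x\in H_i$.

For $j=1,\ldots,r$ execute the following.

**Round $j$.**

(A) Release all strings of $X_j$ that have not yet been released.

(B) Append to $\sigma_{j-1}$ all $\hat x$ with $x\in E_j$. Search for an extension $\sigma_j$ of this sequence by pause symbols such that $p_j=U_w(\sigma_j)$ is an index of the block whose role $i$ satisfies $H_i\cap X_j=E_j$.

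(C) If $p_j\notin\{p_1,\ldots,p_{j-1}\}$, change the role of $p_j$ to $j$.

**End Round $j$.**

After Round $r$, release all remaining strings of $H_1\cup\cdots\cup H_r$.

At all times, the language of an index with role $i$ consists of the copies of the released strings of $H_i$. Instruction (C) preserves this property, because at that moment the released set is $X_j$, on which $H_i$ and $H_j$ agree.

*Case 1.* Round $j$ does not end.

Fewer than $r$ roles have changed, so some index still has role $j$. Its language is $\hat E_j=\{\hat x\mid x\in E_j\}\neq\emptyset$. By (W1), the sequences searched in (B) are the sufficiently long initial segments of a text for $\hat E_j$. Any index of $\hat E_j$ would end the search. So $U_w$ does not learn $\hat E_j$.

*Case 2.* All rounds end.

If $p_j$ was first selected in Round $j$, its final role is $j$. If it was first selected in Round $i<j$, its role is $i$, and (B) and (W2) give $H_i=H_j$. In both cases $L_{p_j}$ is the copy of $H_j$. Moreover, $\mathrm{content}(\sigma_j)$ is the copy of $E_j\subseteq D_j$. By Lemma 3.5, $U_w$ does not $P$-learn $L_{p_r}$.

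Thus every word fails on its own block, and $d_P(\mathcal H,n)>k$ whenever $n\ge r^22^{k+1}$. □

For the gap between $\log n$ and $2\log n$ we use a configuration of points and lines that is familiar from incidence geometry (see Elekes [4]).

Fix $r$ and $q$. The *grid* consists of the points $(j,y)$ with $1\le j\le r$ and $0\le y<(r+1)q$. Each point serves as an index. The *lines* are the $q^2$ tuples
$$\ell_{a,b}=\big((1,b+a),(2,b+2a),\ldots,(r,b+ra)\big),\qquad 0\le a,b<q,$$
ordered lexicographically by $(a,b)$. We use two kinds of strings.

- For each point $p=(j,y)$ there is one *initial string*. It belongs to $L_p$ and to all $L_{(j',y')}$ with $j'>j$, and to no other language.
- A *marker of type $S$ for $\ell_{a,b}$* is a new string that is put into $L_{(j,y)}$ exactly if $y>b+ja$, or $y=b+ja$ and $j\in S$.

Call a type *upward* if it is empty or of the form $[i,r]$. For a stepped run $\rho$ of length $r$ we have:
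$$\text{every upward type containing } j \text{ belongs to } T_j(\rho)\subseteq T(\rho).\tag{2}$$

**Lemma 3.10.** *The initial strings make the languages of the grid non-empty and pairwise different, and they have upward types on all lines. A marker of type $S$ for a line has type $S$ on that line. It has an upward type on every later line and on every other line of the same slope.*

*Proof.* Given two points, choose one with maximal first coordinate. Its initial string is missing from the language of the other. The type of the initial string of $(j,y)$ on a line is $[j,r]$ or $[j+1,r]$.

Now consider a marker for $\ell_{a,b}$. Its type on that line is $S$ by definition. The $j$th point of $\ell_{a',b'}$ lies at height $\delta_j=b'-b+j(a'-a)$ above $\ell_{a,b}$. If $a'>a$, then $\delta_j$ increases strictly with $j$. So the type is upward, whichever membership is assigned at a position with $\delta_j=0$. If $a'=a$ and $b'\ne b$, then $\delta_j$ is a non-zero constant, and the type is $\emptyset$ or $[1,r]$. □

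A marker can create unwanted types on lines of smaller slope. This may turn a forbidden run into a permitted one, since $P$ is arbitrary. The seals in the next proof prevent such a loss.

**Theorem 3.11.** *If $P$ has rank at least $3$, then there is an indexed family $\mathcal H$ with $d_P(\mathcal H,n)\ge2\log n-O(1)$.*

*Proof.* Fix a stepped run $\rho\notin P$ of length $r$. For $k\ge1$ and $q=2^k$, Block $k$ contains the grid with its initial strings. It also contains $q$ further disjoint $r$-tuples of indices $s_0,\ldots,s_{q-1}$, called *seals*. Each seal starts with $r$ strings that have the types $[1,r],\ldots,[r,r]$ on it and lie in no other language. So all languages of the block are non-empty and have just one index.

To *break* a line means to introduce a marker for it of each type in $T(\rho)$. To break a seal means to introduce, for each $S\in T(\rho)$, a new string that has type $S$ on the seal and lies in no other language.

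Let $W$ be the set of words of length less than $2k$. Initially no word is marked. For each line $\ell_{a,b}$ in order, execute the following.

(A) Search for an unmarked $w\in W$ that climbs both $\ell_{a,b}$ and $s_a$, with the languages as they now stand.

(B) Mark $w$ and break $\ell_{a,b}$.

(C) If $b=q-1$, break $s_a$.

Since $|W|=q^2-1$, the search for some line $\ell_{a,b}$ does not end. After this search begins, the block no longer changes. We show that each $w\in W$ fails on the block.

*Case 1.* The word $w$ is unmarked.

By Lemma 3.10 all types on $\ell_{a,b}$ are upward, so its languages form an increasing chain. The same holds for the unbroken seal $s_a$. If $U_w$ learned all these languages, then $w$ would climb both tuples by (∗), and the search would end.

*Case 2.* The word $w$ was marked at $\ell_{a,b'}$ with $b'<b$.

Only lines of slope at most $a$ have been broken. By Lemma 3.10, all strings except the markers for $\ell_{a,b'}$ have upward types on $\ell_{a,b'}$. So by (2) the non-empty types on this line are exactly those in $T(\rho)$. The sequences by which $w$ climbed the line were found before its markers were introduced. Hence, again by (2), the strings in the $j$th sequence have types in $T_j(\rho)$. Lemma 3.5 applies.

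*Case 3.* The word $w$ was marked at a line of slope $a'<a$.

Then $w$ climbed $s_{a'}$ while all types on it were upward, and $s_{a'}$ was broken afterwards. By (2), Lemma 3.5 applies to this seal.

Blocks $1,\ldots,k$ use fewer than $r(r+2)2^{k+1}$ indices. For every $n$ at least this large we obtain $d_P(\mathcal H,n)\ge2k$. □

### 3.3. Nonconstructive Learning of Recursively Enumerable Families

For r.e. families, the counts of Lemma 3.3 yield a window only in the limit. We shall see that this is good enough exactly for the constraints of rank $0$.

**Theorem 3.12.** *Let $\mathcal H$ be r.e. Then $d_P(\mathcal H,n)$ is at most $\log n+O(1)$ if $P$ has rank $0$, at most $B(\log n+O(1))$ if it has rank at most $2$, and at most $B(2\log n+O(1))$ if it has rank at most $3$.*

*Proof.* For rank $0$, use the word of length $\log n+2$ from Lemma 3.3. From it the learner computes approximations that converge to a separating set and its traces. At time $m$ it determines the candidate $i$ from the current approximation. It outputs $i$ only if the first string of the text has been enumerated into $L_i$ within $m$ steps. Otherwise it repeats its previous output. This learner converges correctly, and its runs are anchored.

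For the other bounds, give the window learner a code of $u$, of a separating or faithful set, and of all traces. It succeeds by Lemma 3.2. The length of the resulting help-word for $U$ is a partial $K$-recursive function of the short word from Lemma 3.3. Now apply (1). □

The following is a version of Theorem 3.9 in [9] that holds for all large $n$.

**Theorem 3.13.** *There is an r.e. family $\mathcal H$ with $d_P(\mathcal H,n)\ge\log n-O(1)$ for every $P$.*

*Proof.* Let $g$ be obtained from $V$ by Lemma 2.6. Let $L_0=\mathbb N$, and let $L_1,L_2,\ldots$ be the sets $\bigcup_s[0,g(\pi,s)]$, in length-lexicographical order of $\pi$. For large $k$ and $n\ge2^{k+1}$, one of $L_1,\ldots,L_n$ is a finite interval $[0,m]$ with $m\ge B(k)$.

Let $f(w)$ be the largest string in the sequence $\sigma$ found as in the proof of Theorem 3.8 for $L=\mathbb N$. If $U_w$ learns both $\mathbb N$ and $[0,m]$, then $f(w)>m$. By (1) we get $B(|w|+c)>B(k)$, and so $|w|>k-c$. □

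**Theorem 3.14.**

(a) *If $P$ has rank at least $1$, there is an r.e. family $\mathcal H$ with $d_P(\mathcal H,n)\ge B(\log n-O(1))$.*

(b) *If $P$ has rank at least $3$, there is an r.e. family $\mathcal H$ with $d_P(\mathcal H,n)\ge B(2\log n-O(1))$.*

*Proof.* Fix a reduced run $\rho=(D_j,H_j)_{j=1}^r\notin P$ that is anchored in case (a) and stepped in case (b).

Let $c_m<2^m$ be the number of words of length less than $m$ on which $V$ halts. Define a partial $K$-recursive function $f(m,c)$ by running $V$ on all words of length less than $m$ until $c$ computations have halted, and taking the largest output. Then $f(m,c)$ is defined exactly for $c\le c_m$, and $f(m,c_m)=B(m-1)$. Let $g(m,c,s)$ be given by Lemma 2.6.

For $k\ge1$, Block $k$ contains $r$-tuples $\Theta_0,\ldots,\Theta_{2^m-1}$ as follows.

- In case (a), $m=k$ and the tuples are disjoint. A marker of type $S$ for $\Theta_c$ is a new string that has type $S$ on $\Theta_c$ and lies in no other language. To *retire* it means to enumerate it into all languages of $\Theta_c$.
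- In case (b), $m=2k$. The block is the grid for $q=2^k$ with its initial strings, and the tuples are its lines, in order. Markers are as in Section 3.2. To retire a marker means to enumerate it into all languages of the grid.

Each tuple starts with one marker of each type in $T(\rho)$. To *renew* a tuple means to retire its current markers and to introduce a new one of each type in $T(\rho)$. Every $\Theta_c=(p_1,\ldots,p_r)$ executes the following instructions in parallel.

(A) Renew $\Theta_c$ at each stage $s$ at which $g(m,c,s)$ increases.

(B) For each word $w$, start one *attack* on $w$ as soon as $|w|\le g(m,c,s)$. The attack has Steps $1,\ldots,r$. In Step $j$, search for an extension $\sigma_j$ of $\sigma_{j-1}$ by pauses and by strings already enumerated into $L_{p_j}$, such that $U_w(\sigma_j)=p_i$ for some $i$ with $H_i=H_j$. When $\sigma_j$ is found, renew $\Theta_c$ at once and go to the next step.

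The resulting family is r.e. Now consider the tuple $\Theta_c=(p_1,\ldots,p_r)$ with $c=c_m$. It attacks only finitely many words, among them all words of length at most $B(m-1)$. So it is renewed only finitely often. Call its last markers *final*.

*Claim.* On $\Theta_c$, every string other than a final marker has type $\emptyset$ or $[1,r]$ in case (a), and an upward type in case (b).

In case (a) this is immediate from the construction. In case (b), retired markers have type $[1,r]$. Initial strings, and unretired markers for earlier lines, have upward types by Lemma 3.10. For $c'>c_m$ the function $g(m,c',s)$ is unbounded in $s$, so by (A) every marker for a later line is eventually retired. This proves the claim.

The claim has three consequences, using that $\rho$ is anchored in case (a) and using (2) in case (b).

First, the non-empty types on $\Theta_c$ are exactly those in $T(\rho)$. In particular, every $L_{p_j}$ is non-empty.

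Second, the indices of $L_{p_j}$ are exactly the $p_i$ with $H_i=H_j$. Within the tuple this follows from the first consequence. Other indices are excluded because different tuples use different strings in case (a), and by the initial strings in case (b).

Third, let $\sigma_j$ be found in an attack by $\Theta_c$. It contains no final marker, since a renewal followed its discovery. Each of its strings lies in some $L_{p_i}$ with $i\le j$. By the claim, each of them lies in all of $L_{p_j},\ldots,L_{p_r}$ and has a type in $T_j(\rho)$.

Now let $|w|\le B(m-1)$. If Step $j$ of the attack on $w$ does not end, then $\sigma_{j-1}$ extends to a text for $L_{p_j}$ on which $U_w$ does not converge to a correct index. If all steps end, then Lemma 3.5 applies to the indices $U_w(\sigma_1),\ldots,U_w(\sigma_r)$. In both cases $w$ fails on the block.

Blocks $1,\ldots,k$ use fewer than $r(r+1)2^{k+1}$ indices. For every $n$ at least this large we have $d_P(\mathcal H,n)>B(m-1)$. □

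*Proof of Theorem 3.1.* The upper bounds are Theorems 3.7 and 3.12. It remains to merge the families that give the lower bounds.

The constructions in Theorems 3.9 and 3.11 do not refer to $P$. They depend effectively on a finite run and, in Theorem 3.9, on its windows. So there is a uniformly recursive list of indexed families $\mathcal H^e=(L^e_i)_{i\in\mathbb N}$ that contains all their instances, the family of Proposition 3.6, and an indexing of the regular languages. Define $\mathcal H_{\rm ind}$ by
$$L_{2^e(2i+1)-1}=\{\langle e,x\rangle\mid x\in L^e_i\}.$$

A learner for $\mathcal H_{\rm ind}$ yields a learner for $\mathcal H^e$: recode the text, translate back the hypotheses that lie in component $e$, and ignore all others. A non-empty language of component $e$ has no index outside it, so the new learner converges correctly. Its runs arise from the old ones by (D1) and a renaming of strings, so they belong to $P$. Therefore
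$$d_P\big(\mathcal H^e,\lfloor n/2^{e+1}\rfloor-1\big)\le d_P(\mathcal H_{\rm ind},n)+O(1).$$
Changing $n$ by a constant factor changes $\log n$ by $O(1)$. By (1) the same holds for $\beta(n)$. So $\mathcal H_{\rm ind}$ inherits the lower bounds of Proposition 3.6 and of Theorems 3.8, 3.9 and 3.11.

The family $\mathcal H_{\rm re}$ is formed in the same way from Proposition 3.6 and Theorems 3.13 and 3.14. □

### 3.4. Consequences and Limits of the Classification

We first apply the classification to constraints from [1, 2, 10, 14, 16, 18] (see also [13]), together with two further examples. In the table, $L=H_r$, the number $m$ is fixed, and conditions containing $i$ and $j$ are required for all $i<j$.

**Corollary 3.15.** *The following constraints are delayable and invariant and have the stated ranks. In particular, all five ranks occur.*

| Constraint | Condition | Rank |
|:--|:--|:-:|
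| none | | 0 |
| no generalization without evidence | $H_i\subset H_j\Rightarrow D_j\not\subseteq H_i$ | 1 |
| conservative | $D_j\not\subseteq H_i$ | 2 |
| weak-monotonic | $D_j\subseteq H_i\Rightarrow H_i\subseteq H_j$ | 2 |
| dual weak-monotonic | $D_j\subseteq H_i\Rightarrow H_j\subseteq H_i$ | 2 |
| cautious | not $H_j\subset H_i$ | 2 |
| decisive | $H_i=H_j\Rightarrow H_i=H_{i+1}=\cdots=H_j$ | 2 |
| non-U-shaped | $H_i=L\Rightarrow H_j=L$ | 2 |
| strong-monotonic | $H_i\subseteq H_j$ | 3 |
| monotonic | $H_i\cap L\subseteq H_j$ | 3 |
| dual monotonic | $H_j\subseteq H_i\cup L$ | 3 |
| bounded overgeneralization | at most $m$ hypotheses are not subsets of $L$ | 3 |
| dual strong-monotonic | $H_j\subseteq H_i$ | 4 |
| at most $m$ mind changes | $r\le m+1$ | 4 |

*Proof.* The closure properties can be read off the conditions.

In a windowed run with $i<j$ and $H_i\subset H_j$, (W2) gives a string in $E_j\setminus H_i\subseteq D_j\setminus H_i$. On the other hand, the anchored run with $D_1=D_2=H_1=\{0\}$ and $H_2=\{0,1\}$ generalizes without evidence. This gives rank $1$.

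In a stepped run, for $i<j$ the set $(D_j\cap H_j\cap L)\setminus H_i$ is non-empty. This implies all six conditions of rank $2$. The run with hypotheses $\{0,1\},\{0\},\{0,1\}$ and data $\{0\},\{0\},\{0,1\}$ violates five of them. The run with hypotheses $\{0,1\},\{0,2\}$ and data $\{0\},\{0\}$ violates the remaining one, dual weak monotonicity. Both runs are windowed, with first window $\{0\}$ and later windows $\{0,1\}$.

Nested runs satisfy the four conditions of rank $3$. All four fail in a stepped run of length $m+3$ in which every non-empty type occurs. The last two conditions fail in a nested run of length $m+2$. □

The rank of a conjunction is the maximum of the ranks, so all combinations of these constraints are settled as well. For example, monotonic learning of indexed families costs $2\log n\pm O(1)$ bits in the worst case, and non-U-shaped learning costs $\log n\pm O(1)$ bits.

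The rank also has a meaning for learners without advice. Call a family *learnable* (*$P$-learnable*) if one IIM learns ($P$-learns) all its non-empty members with respect to the family itself.

**Corollary 3.16.** *Let $P$ be delayable and invariant. Every learnable indexed family is $P$-learnable if and only if $P$ has rank at most $1$. Every learnable r.e. family is $P$-learnable if and only if $P$ has rank $0$.*

*Proof.* Let $M$ learn an indexed family. Use the first learner of Theorem 3.7, with $u_m$ the largest number that $M$ has output so far. It converges correctly, and its runs are windowed. If $M$ learns an r.e. family, adopt its current hypothesis only when that hypothesis has been seen to contain the first string of the text. The resulting runs are anchored.

Conversely, for rank at least $2$ take the family of Theorem 3.9. For rank at least $1$ modify the construction of Theorem 3.14(a): omit (A), and use one block for each word $w$, consisting of a single tuple that attacks only $w$. In both families every $U_w$ fails, so they are not $P$-learnable. But all their languages are finite, and the first string of a text reveals the block. So they are learned by conjecturing the least index in that block whose enumerated part equals the data, whenever there is one. □

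A finite list of patterns defines a delayable invariant constraint. It permits a run if no run obtainable from it by (D1) and (D2) has a pattern in the list.

**Corollary 3.17.** *The rank of such a constraint is computable from the list.*

*Proof.* Each $R_e$ is closed under (D1) and (D2). Hence $R_e\subseteq P$ if and only if no run in $R_e$ has a listed pattern. Since strings of equal type may be identified, for a pattern of length $r$ it suffices to inspect the runs over $2^r$ strings. □

Finally, delayability alone does not suffice for the classification, even if the constraint is unaffected by renaming strings.

**Proposition 3.18.** *For an integer $a\ge3$, let $P_a$ consist of the runs with $|D_j|\ge\min\{|H_j|,2j^{a-1}\}$ for all $j$. Then $P_a$ is delayable, and its worst-case amount of nonconstructivity for indexed families is $a\log n\pm O(1)$.*

*Proof.* Delayability is clear. For the upper bound let $k=\log n$ and $u=2^k-1$. For a finite set $X$, add the number of different traces of $\emptyset,L_0,\ldots,L_u$ to
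$$\sum_{i\le u}\min\{|L_i\cap X|,\,2^{k(a-1)+1}\}.$$
All terms are monotone in $X$, and the total is less than $2^{ak+2}$. Given its maximal value as a word of length $ak+2$, the learner finds an $X$ attaining it. This $X$ is separating. The runs of the window learner have length at most $2^k$ and satisfy $D_j\supseteq H_j\cap X$, so they lie in $P_a$.

For the lower bound let $k\ge1$ and $q=2^k$. Block $k$ contains a chain of languages of sizes $1,\ldots,q-1$ and $q$ *top* languages. Each top language starts as the last language of the chain plus one string of its own. For each top language in turn, repeat the following $q^{a-1}$ times: search for an unmarked word of length less than $ak$ that climbs the chain followed by this top language, mark it, and add a new string to the top language.

There are only $q^a-1$ such words, so some search does not end. The unmarked words then fail by (∗). On some text for a top language, a marked word adopts that language at a position $j\ge q$, with data that form a proper subset of it and have size less than $q+q^{a-1}\le2j^{a-1}$. This violates $P_a$. Since Blocks $1,\ldots,k$ use fewer than $4q$ indices, the lower bound follows. □

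## 4. Conclusions

We have determined the worst-case amount of nonconstructivity for all delayable invariant constraints, when non-empty languages are learned from text with respect to the given family. It depends only on whether the constraint permits all anchored, all windowed, all stepped or all nested runs.

For indexed families, every such constraint that is restrictive costs at least $\log n-O(1)$ bits. If it costs more than $\log n+O(1)$ bits, it costs at least $2\log n-O(1)$. If $2\log n+O(1)$ bits do not suffice, no advice does. For r.e. families, the same two coefficients reappear inside the busy beaver function, and no worst-case value lies between $\log n+O(1)$ and $B(\log n-O(1))$.

Two cases remain open. One is the combination of these constraints with consistency, which prevents the learner from waiting. The other is the learning of r.e. families when hypotheses may be taken from a Gödel numbering, so that the learner can build intermediate hypotheses of its own.
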